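# Near-Optimal Decommitment by Changing k Units per Hour, for Units of Comparable Size and Bounded Time Constants

Claude

*Autonomous unpublished manuscript*

Abstract–**Optimal unit decommitment asks for the cheapest feasible schedule contained in a given one. We study the method that repeatedly makes the best change affecting at most $k$ units in each hour. The model has one bus, convex fuel costs, spinning reserve and no ramp constraints. Output limits lie within a ratio $\rho$, and minimum up, minimum down and cooling times are at most $L$. For constant startup costs and large $k$, every schedule that the method cannot improve captures all but a fraction $O(\log(\rho L\log k)/\log k)$ of the optimal savings. This holds for any number of units and any horizon, however small the savings are. A lower bound of order $\log\rho/\log k$ shows that the rate is nearly sharp. For fixed $\rho$ and $L$ and constant startup costs, the method is a polynomial-time approximation scheme for the savings. Startup costs that depend on down time add an explicit error term, which cannot be removed unless P = NP.**

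Keywords: Power system scheduling, Unit decommitment, Local search, Approximation scheme.

## I Introduction

Lagrangian relaxation tends to leave too many generating units on line. Decommitment methods [9, 12, 13] remove the surplus while keeping the schedule feasible. Tseng, Oren, Svoboda and Johnson [13] optimize one unit per iteration by dynamic programming, and show that no unit is selected twice. Their Section V raises two further matters. One is *optimal* decommitment, in which all combinations of units are considered, and which they propose to approach by enlarging the state space to several units. The other is whether local improvement of this kind comes near the optimum.

Unit commitment is strongly NP-hard [3]. The classical guarantee for Lagrangian relaxation [4] bounds the error by the cost of a number of units that grows with the horizon. A recent guarantee for rounding [11] bounds the error in one period by the cost of a few units. Such bounds can exceed the entire benefit of post-processing, which is below half a percent of total cost in the Lagrangian tests of [13]. We therefore seek a guarantee relative to the *savings*. To our knowledge, none independent of the number of units and the horizon was known.

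The closest multiplicative result is the approximation scheme of Grandoni, Mömke and Wiese [7] for unsplittable flow on a path. It packs intervals of arbitrary sizes under hard capacities, but their profits must be additive. In decommitment the intervals interact through economic dispatch and minimum times, and the savings may be a small difference of large terms. Local search is known to give approximation schemes for some unweighted geometric packing problems [5]. In our problem, changing a bounded number of units in total gives no constant guarantee (Proposition 10).

In this paper we bound the number of changed units *in each hour*. The units may differ from hour to hour, and earlier decommitments may be undone. This is a very large neighborhood in the sense of [1]. For units of comparable size with bounded time constants and constant startup costs, we prove that its local optima are nearly globally optimal. We determine the worst-case loss to within a factor $O(\log\log k)$.

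The main tool splits the difference of two schedules into changes of bounded width, and controls all convex hourly costs at once. It is an approximate, dimension-free counterpart of the sign-compatible decompositions used in separable convex integer programming [10]. Its proof borrows random shifting from [8], sampling with ordered rejection from [6, 14], and the separate treatment of lightly and heavily used hours from the literature on unsplittable flow.

Section II formulates the problem and Section III presents the method. Section IV proves the splitting theorem, which Section V uses to analyze the method. Section VI gives worst-case instances, and Section VII concludes.

## II Problem formulation

We use the following notation, with $x^+=\max(x,0)$.

$i$ : unit index ($i=1,\dots,I$)

$t$ : hour index ($t=1,\dots,T$)

$v_{it}$ : 1 if unit $i$ is on in hour $t$ under commitment $v$, and 0 otherwise

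$p_i^{\min},p_i^{\max}$ : output limits, scaled so that $1\le p_i^{\min}\le p_i^{\max}\le\rho$

$t_i^{\rm on},t_i^{\rm off}$ : minimum up and down times, in $\{1,\dots,L\}$

$D_t,R_t$ : demand and required spinning capacity, with $R_t\ge D_t$

Initial conditions are represented by a history for $t\le0$, common to all commitments. A *run* is a maximal interval on which a unit's status is constant. A commitment $v$ is *feasible* if every on-run (off-run) ending before $T$ has length at least $t_i^{\rm on}$ ($t_i^{\rm off}$), and

$$\sum_i p_i^{\min}v_{it}\le D_t,\qquad \sum_i p_i^{\max}v_{it}\ge R_t,\qquad t=1,\dots,T. \tag{1}$$

Its cost $F(v)$ is its startup cost plus its fuel cost under economic dispatch.

A feasible commitment $\tilde u$ is given. A *decommitment* is a feasible $v\le\tilde u$, and its *savings* are $s(v)=F(\tilde u)-F(v)$. We fix an optimal decommitment $u^*$ and put $s^*=s(u^*)$. Every $v\le\tilde u$ satisfies the first inequality in (1).

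### II.1 Model of cost function

As in [13], the fuel cost $C_i$ is quadratic with nonnegative coefficients. A startup after $x$ hours off costs $S_i(x)\ge0$, where $S_i$ is nondecreasing and is constant for $x\ge L$.

Each startup thus costs $S_i(t_i^{\rm off})$ plus a *surcharge* between 0 and $V_i=S_i(L)-S_i(t_i^{\rm off})$. Let $F^0$ be the cost without surcharges, and let

$$\Gamma(v)=\sum_i V_i\cdot(\text{number of startups of unit } i \text{ in } v).$$

Startup costs are *constant* if all $V_i=0$. They may still differ between units.

### II.2 Economic dispatch

Let $\Lambda$ exceed all marginal costs. For $0\le\lambda\le\Lambda$, let $p_i(\lambda)$ be the largest minimizer of $C_i(p)-\lambda p$ on $[p_i^{\min},p_i^{\max}]$. This function is nondecreasing, and $p_i(\Lambda)=p_i^{\max}$.

**Lemma 1** The fuel cost of a feasible $v$ in hour $t$ is

$$\sum_i C_i(p_i^{\min})v_{it}+\int_0^\Lambda\Big(D_t-\sum_i v_{it}p_i(\lambda)\Big)^+d\lambda. \tag{2}$$

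**Proof.** The dispatch cost is convex in the demand $x$, and equals the first sum at minimum output. By the equal incremental cost rule, its left derivative at $x$ exceeds $\lambda$ exactly when $\sum_i v_{it}p_i(\lambda)<x$. Integrate this derivative up to $D_t$ and exchange the order of integration. ■

## III The k-unit decommitment method

A *$k$-neighbor* of a decommitment $u$ is a decommitment that differs from $u$ in at most $k$ units in every hour. Consider

$$(P_k)\qquad \delta_k(u)=\max\{F(u)-F(v): v\text{ is a $k$-neighbor of }u\}.$$

We call $u$ *$k$-stable* if $\delta_k(u)=0$.

Problem $(P_k)$ is solved by dynamic programming. The state records the sets of changed units in the last $L$ hours. Minimum times and startup costs depend only on windows of $L+1$ hours. There are therefore at most $T(I+1)^{k(L+1)}$ transitions, each requiring one dispatch.

**The k-unit decommitment algorithm**

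Data: A feasible commitment $\tilde u$ and an integer $k$.

Step 0: $u\leftarrow\tilde u$.

Step 1: Solve $(P_k)$ at $u$, obtaining $v$.

Step 2: If $\delta_k(u)=0$, stop. Otherwise set $u\leftarrow v$ and go to Step 1. ■

### III.1 Exchanges

An *exchange* $X$ is a finite family of intervals of hours. Each interval $j$ is marked *up* or *down* and carries a nondecreasing function $p_j:[0,\Lambda]\to[1,\rho]$. Some pairs of intervals are *linked*, subject to three conditions:

- The links form disjoint paths.
- Fewer than $L$ hours lie strictly between two linked intervals.
- Intervals with the same mark on one path are disjoint.

A subset $Y$ is *closed* if, with each down-interval, it contains the up-intervals linked to it. Its *depth* is the largest number of its intervals that cover one hour. Let $d_{t\lambda}(Y)$ and $a_{t\lambda}(Y)$ be the sums of $p_j(\lambda)$ over its down-intervals and up-intervals covering $t$, respectively. Put $z_{t\lambda}=d_{t\lambda}-a_{t\lambda}$, the net supply withdrawn. We often omit the subscripts.

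We now build an exchange $X^*$ leading from a decommitment $u$ to $u^*$. A *common stop* of a unit is a nonempty intersection of an off-run of $u$ with an off-run of $u^*$. Retain it if it equals one of these two runs or contains a zero of $\tilde u$. Let the commitment $b$ vanish exactly on the retained stops. Then $u,u^*\le b\le\tilde u$. Each run of $b$ ending before $T$ contains a run of the same status of $u$, $u^*$ or $\tilde u$. Hence $b$ is a decommitment.

The up-intervals of unit $i$ are the maximal intervals on which $b=1$ and $u=0$. Its down-intervals are the maximal intervals on which $b=1$ and $u^*=0$. All carry the function $p_i$.

If an up-interval meets a down-interval of the same unit, they share a stop that was not retained. They then extend beyond it on opposite sides. So no interval of a unit contains another, and they can be ordered with both endpoints strictly increasing. Link consecutive intervals when fewer than $L$ hours lie between them. This defines $X^*$, which has at most $IT$ intervals.

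For a closed $Y\subseteq X^*$, call the down-intervals in $Y$ and the up-intervals outside $Y$ *active*. Let $v_Y$ be $b$ switched off on the active intervals. If $U$ is the set of all up-intervals, then

$$v_\emptyset=u,\qquad v_{X^*}=u^*,\qquad v_U=b.$$

For each pair $(i,t)$ at which $u$ or $u^*$ has a startup, let $A_{it}$ consist of the intervals of unit $i$ meeting $[t-L,t]$. If nonempty, it is a path with at most $L+1$ links. We say that $Y$ *separates* $A_{it}$ if it contains some but not all of its members.

**Lemma 2** There are numbers $w_j$ and convex functions $\psi_{t\lambda}$ with $\psi_{t\lambda}(0)=0$ such that

$$G(Y)=\sum_{j\in Y}w_j-\sum_t\int_0^\Lambda\psi_{t\lambda}(z_{t\lambda}(Y))\,d\lambda$$

has the following property. If $Y$ is closed and $z(Y)\le z(X^*)^+$ for all $t,\lambda$, then $v_Y$ is a decommitment and

$$|F(u)-F(v_Y)-G(Y)|\le\sum_{(i,t):\,Y\text{ separates }A_{it}}V_i. \tag{3}$$

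If also $Y$ has depth at most $k$, then $v_Y$ is a $k$-neighbor of $u$.

**Proof.** Two active intervals in one on-run of $b$ have at least $t_i^{\rm on}$ hours between them. If they have the same mark, an on-run of $u$ or $u^*$ lies between them. If they have opposite marks and are consecutive, closedness shows that they are not linked. Otherwise an interval between them in the order shares a mark with one of them, and the first case applies because the endpoints increase.

Any on-run of $v_Y$ that ends before $T$ and is not bounded by two active intervals contains an on-run of $b$, $u$ or $u^*$. Every off-run contains an off-run of one of these. So the minimum times hold. Moreover,

$$\sum_i\big(u_{it}-(v_Y)_{it}\big)p_i(\lambda)=z_{t\lambda}(Y).$$

At $\lambda=\Lambda$ this shows that $v_Y$ has at least the smaller of the capacities of $u$ and $u^*$. Thus $v_Y$ is feasible. It differs from $u$ only on intervals of $Y$.

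The active intervals of a unit are disjoint and nonadjacent, so their effects on the number of startups add. By (2), $F^0(u)-F^0(v_Y)$ therefore has the form of $G$, with $\psi_{t\lambda}(z)=(x+z)^+-x^+$ and $x=D_t-\sum_i u_{it}p_i(\lambda)$.

Finally, $v_Y$ has startups only where $u$ or $u^*$ does. Its surcharge at $(i,t)$ depends only on $Y\cap A_{it}$. If $A_{it}\ne\emptyset$, add the surcharge of $u$ at $(i,t)$, minus that of $u^*$, to $w_j$ for one $j\in A_{it}$. This accounts for the surcharge exactly unless $Y$ separates $A_{it}$, and then the error is at most $V_i$. ■

From now on write $\Gamma=\Gamma(\tilde u)+\Gamma(u)+\Gamma(u^*)$.

**Lemma 3** For every $k\ge1$, $s(b)\ge-IT\delta_k(u)-\Gamma$.

**Proof.** Let $g$ be a maximal interval on which a unit $i$ has $\tilde u=1$ and $b=0$. Either $g$ is an off-run of $u$ or $u^*$, or it adjoins a zero of $\tilde u$. In both cases there is $v_g\in\{u,u^*\}$ for which $g$ is a maximal interval with $\tilde u=1$ and $v_g=0$. In the hours adjacent to $g$, unit $i$ has the same status under $v_g$, $b$ and $\tilde u$.

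Switching $g$ back on gives a 1-neighbor $v_g+1_g$ of $v_g$, since each new run contains a run of $v_g$ or $\tilde u$ with the same status, or ends at $T$. Hence $F(v_g+1_g)-F(v_g)\ge-\delta_k(u)$, where for $v_g=u^*$ we use optimality. The surcharges rise by at most $V_i$, and they can rise only if $g$ begins with a startup of $\tilde u$.

By (2), the change in fuel cost from adding a unit is nondecreasing in the set of units already on. Therefore

$$F^0(\tilde u)-F^0(b)\ge\sum_g\big[F^0(v_g+1_g)-F^0(v_g)\big]\ge-IT\delta_k(u)-\Gamma(\tilde u).$$

The surcharges of $b$ total at most $\Gamma(u)+\Gamma(u^*)$, and those of $\tilde u$ are nonnegative. ■

## IV Splitting an exchange

Let $0<\alpha\le1\le\beta$. An *$(\alpha,\beta)$-splitting* of an exchange $X$ assigns weights $\mu(Y)\ge0$ to its closed subsets so that the following hold.

(a) The sets containing a given down-interval have total weight $\alpha$. Those containing a given up-interval have total weight $\beta$. Those containing both ends of a given link have total weight at least $\alpha^2$.

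(b) If $\mu(Y)>0$, then $z(Y)\le z(X)^+$ for all $t,\lambda$.

(c) For all $t,\lambda$ and every convex $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$,

$$\sum_Y\mu(Y)\psi(z(Y))\le\alpha\,\psi(z(X))+(\beta-\alpha)\,\psi(-a(X)).$$

Its depth is the largest depth of a set of positive weight. The equalities in (a) are needed because the linear and convex parts of $G$ may nearly cancel.

**Lemma 4** There is an absolute constant $c_0$ with the following property. Let $M\ge3$, $h=\lceil\ln M\rceil$ and $B=\lceil\rho\rceil Lh$, and suppose $M\ge B^{c_0}$. Put

$$J=\Big\lfloor\frac{\ln M}{240\ln B}\Big\rfloor,\qquad \varepsilon=\frac{20}{J}.$$

Then every exchange of depth at most $M$ has a $(1-\varepsilon,1+\varepsilon)$-splitting of depth at most $M^{0.9}$.

We construct random sets $X_0,X_1,\dots,X_N$. The set $X_0$ carries out the exchange in hours covered by few intervals, and the other sets share the remaining work. Some up-intervals are used twice at the boundary between the two regimes. A random choice of that boundary makes this rare.

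**Proof.** Taking $c_0$ large makes $M$, $h$, $B$ and $J$ as large as needed, and makes $B$ an arbitrarily small power of $M$. We use this without further comment. In particular $J\le h/240$ and $1/h\le\varepsilon\le1/10$.

Let $m_t$ be the number of intervals covering $t$. Choose $r$ uniformly in $\{0,\dots,J-1\}$ and put

$$K=\lceil M^{0.8}\rceil B^{12r},\qquad N=\lceil M^{1/4}\rceil,\qquad \sigma=2M^{0.52}.$$

Then $N\sigma\le K$ and $KB^{12}\le2M^{0.85}$. The ranges $(K,KB^{12}]$ for different $r$ are disjoint.

*Step 1: Blocks.* Cut every $h$-th link of each path, with an independent uniformly random offset. A *block* consists of a resulting subpath, whose intervals it *owns*, together with the up-intervals linked to that subpath. It has at most $h+2$ intervals, and each interval lies in at most two blocks.

The *hull* of a block is the smallest interval containing all its intervals. At most $(h+1)(L-1)$ hours of the hull are not covered by the block. The *level* $\ell_P$ of a block $P$ is the least $m_t$ over the hours it covers. For every hour $t$ and $x\ge1$,

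$$\#\{P: \ell_P\le x,\ t\in\text{hull}(P)\}\le8hLx\le 8Bx/\rho. \tag{4}$$

Indeed, among the hours $t'$ with $m_{t'}\le x$, take the nearest $(h+1)(L-1)+1$ on each side of $t$, allowing $t'=t$. Every block counted in (4) covers one of them, and each is covered by at most $2x$ blocks.

Put $y_P=\min(1,KB^2/\ell_P)$. Summing (4) over at most $2h$ dyadic ranges of levels gives

$$\sum_{P:\,t\in\text{hull}(P)}y_P\le32KB^4/\rho. \tag{5}$$

*Step 2: Labels and rejection.* Condition on $r$ and the offset. Process the blocks in order of nonincreasing hull length. Each is accepted or rejected on the basis of earlier blocks only. An accepted block $P$ then receives three independent labels:

- It gets a uniformly random *color* in $\{1,\dots,N\}$.
- It is *flagged* with probability $y_P$.
- It is *kept* with probability $q_P=(1-\varepsilon)/\Pr(P\text{ is accepted})$.

Let $d_P$ and $a_P$ be the values of $d$ and $a$ on the intervals owned by $P$. For each $t,\lambda$ and color $n$, monitor four sums over the accepted blocks whose hulls contain $t$. They are the number flagged, the number of color $n$, and

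$$d'=\sum_{P\text{ kept}}d_P,\qquad e_n=\sum_{P\text{ of color }n}\big(d_P\,1[P\text{ kept and unflagged}]-a_P\,1[\ell_P>K]\big).$$

The *deviation* of a sum is obtained by subtracting from each accepted block's term its mean over that block's labels. Reject the current block if some deviation already exceeds $M^{0.52}$ in absolute value, for some $\lambda$ and some hour in its hull.

Considering the last accepted block whose hull contains $t$ shows that *all final deviations are at most $\sigma$ in absolute value, in every outcome*.

We claim that each block is rejected with probability at most $M^{-10}$. Inductively this also shows that $q_P$ is a probability, with $1-\varepsilon\le q_P\le1-\varepsilon+2M^{-10}$.

An earlier hull that meets the current hull contains one of its endpoints. By (4) there are at most $16BM$ such blocks. Their interval endpoints divide the current hull into at most $M^2$ classes of equivalent hours. For a fixed hour, round the at most $M$ relevant monotone functions $p_j$ down to multiples of $1/M$. This divides $[0,\Lambda]$ into at most $M^3$ classes, within which each deviation varies by at most 1. So it suffices to test $M^6$ fixed deviations against $M^{0.52}/2$.

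Each of these is a martingale with at most $8BM$ increments, each at most $2\rho$ in absolute value. Azuma's inequality [2] states that a martingale starting at 0 with $n$ increments bounded by $c$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2nc^2)}$. Here this is at most $2\exp(-M^{0.04}/(256B\rho^2))\le M^{-16}$, which proves the claim.

By (4) and (5), each hour therefore lies in the hulls of at most $KB^5$ flagged blocks, and of at most $M^{0.76}$ blocks of any one color.

*Step 3: The sets.* Any family of intervals can be peeled into *layers*, by repeatedly removing a minimal subfamily with the same union as the remaining family. A layer has depth at most 2. The first $x$ layers contain either all members covering a given hour or at least $x$ of them. If at least $2x$ members cover the hour, each of the first $x$ layers covers it.

Let $X_0$ consist of:

1. all up-intervals of flagged blocks, and the down-intervals of flagged blocks that are kept;
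2. all up-intervals covering some hour with $m_t\le KB^8$;
3. one of the first $J$ groups of $KB^6$ consecutive layers of the family of all up-intervals, chosen uniformly and independently.

For $1\le n\le N$, let $X_n$ consist of:

4. all up-intervals of blocks of color $n$ and level above $K$, and the down-intervals of those among them that are kept and unflagged;
5. the first $\lceil M^{0.77}\rceil$ layers of the family of up-intervals owned by rejected blocks.

All these sets are closed. Item 2 has depth at most $2KB^8$, because its members through $t$ cover the nearest qualifying hour on one side of $t$. Hence each set has depth at most $3KB^8\le M^{0.9}$, and

$$|z(X_n)|\le KB^9\quad(0\le n\le N). \tag{6}$$

An unflagged accepted block has level above $KB^2$. So a down-interval occurs exactly once if its owner is accepted and kept, which has probability $1-\varepsilon$, and otherwise does not occur. Both ends of a link occur together with probability at least $(1-1/h)(1-\varepsilon)\ge(1-\varepsilon)^2$.

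An up-interval occurs at most $1+5/J\le1+\varepsilon/2$ times in expectation. Its owner and item 2 together produce a second occurrence only if the owner's level lies in $(K,KB^8]$, or is larger and the owner is flagged. Each event has probability at most $1/J$. A second block, item 3 and item 5 contribute at most $4/h$, $1/J$ and $NM^{-10}$, respectively.

Give each set $Y$ the weight $\mathbb E\,\#\{n:X_n=Y\}$. Then add weight to each singleton up-interval until that interval has total weight $1+\varepsilon$. Each such singleton receives at least $\varepsilon/2$. This defines $\mu$ and proves (a).

*Step 4: Property (b).* Fix $t,\lambda$. Write $m=m_t$, $d=d(X)$, $a=a(X)$, $\Delta=d-a$ and $z_n=z(X_n)$. Note that $m\le d+a\le\rho M$. The added singletons clearly satisfy (b).

We have $d(X_0)\le KB^6$, and at least one of the following holds.

(i) $m\le KB^8$. Then $X_0$ contains all up-intervals covering $t$, so $z_0\le\Delta$.

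(ii) At least $2JKB^6$ up-intervals cover $t$. Then item 3 gives $z_0\le0$.

(iii) $m>KB^8$ and $a\le2\rho JKB^6\le m/8$. Then $\Delta\ge3m/4\ge z_0$.

If $m\le KB^2$, every accepted block covering $t$ is flagged. Thus

$$z_0=d'-a,\qquad z_n\le0\quad(n\ge1). \tag{7}$$

Suppose $m>KB^2$ and $n\ge1$. Blocks covering $t$ have $y_P\ge KB^2/m$. Let $a'$ be the part of $a$ owned by accepted blocks. By (4), at most $8BK$ of it comes from levels at most $K$. The deviation bound gives

$$Ne_n\le(1-\varepsilon)(1-KB^2/m)\,d-a'+KB^2/10.$$

By item 5, either $z_n\le e_n-(a-a')$, or $X_n$ has at least $M^{0.77}\ge d(X_n)$ up-intervals covering $t$. In the latter case $z_n\le0$. In the former case the displayed bound holds for $Nz_n$, with $a$ in place of $a'$. It is negative if $d<m/4$, and is at most $(1-\varepsilon)d-a-KB^2/10$ otherwise. Hence

$$Nz_n^+\le\big((1-\varepsilon)d-a-KB^2/10\big)^+\le\Delta^+. \tag{8}$$

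This proves (b). All relevant values $z(Y)$ now lie in $[-a,\Delta^+]$, and by (a),

$$\sum_Y\mu(Y)z(Y)=(1-\varepsilon)\Delta-2\varepsilon a. \tag{9}$$

Call an outcome *clean* if no rejected block covers $t$. Given $r$, this has probability at least $1-2M^{-9}$, and $\mathbb E\,d'=(1-\varepsilon)d$. In a clean outcome, $|d'-(1-\varepsilon)d|\le2\sigma$, and every up-interval covering $t$ occurs in some $X_n$.

*Step 5: Property (c) when $\Delta>0$.* It suffices to prove

$$\mathbb E\sum_{n=0}^N z_n^+\le(1-\varepsilon)\Delta. \tag{10}$$

To see this, bound $\psi$ by its piecewise linear interpolant at $-a,0,\Delta$. If $a=0$, use (9) directly. Otherwise let $x\ge0$ be the slack in (10). By (9), the resulting bound is the right side of (c) minus $x[\psi(\Delta)/\Delta+\psi(-a)/a]$. The bracket is nonnegative by convexity.

Condition on $r$. If $m\le KB^2$, then (10) follows from (7) and $(d'-a)^+\le d'\Delta/d$.

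Let $m>KB^2$, and note that $d>m/2$. In every outcome, $\sum z_n^+\le\min(d',2\Delta)$ by Step 4. We claim that in clean outcomes

$$\sum_{n=0}^N z_n^+\le(d'-a)^+. \tag{11}$$

If $z_0\le0$, this follows from (8). If $z_0>0$ in case (i), it follows from $z_0=d(X_0)-a$ and $z_n^+\le d(X_n)$. There remains $z_0>0$ in case (iii). There (5) gives

$$Ne_n\ge(1-\varepsilon)d-32KB^4-a-N\sigma>0.$$

Since $z_n\le e_n$, we get $\sum z_n^+\le z_0+\sum_{n\ge1}e_n\le d'-a$. The last step holds because the up-intervals omitted from the sums $e_n$ belong to $X_0$. This proves (11).

If $a\le m/4$, clean outcomes have $d'\ge a$. The expectation in (10) is then at most $(1-\varepsilon)d-a\Pr(\text{clean})\le(1-\varepsilon)\Delta$.

If $a>m/4$, then $\varepsilon a\ge2\sigma+1$. The expectation is then at most $((1-\varepsilon)\Delta-1)^++4\Delta M^{-9}$. Since $\Delta\le\rho M$, this is at most $(1-\varepsilon)\Delta$.

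*Step 6: Property (c) when $\Delta\le0$.* If $\Delta\in\{0,-a\}$, bound $\psi$ by its chord on $[-a,0]$ and use (9). Otherwise put

$$\varphi(z)=\min\{z/\Delta,\ (a+z)/d\},$$

which is nonnegative on $[-a,0]$. On this range $\psi$ is at most its chord minus $x\varphi$, where $x\ge0$ is the gap between the chord and $\psi$ at $\Delta$. By (9), it suffices to show that $\sum_Y\mu(Y)\varphi(z(Y))\ge1-\varepsilon$. Note that $a\ge m/2$.

Condition on $r$. If $m\le KB^2$, then (7) gives $\varphi(z_0)=d'/d$, whose mean is $1-\varepsilon$.

If $m>KB^{12}$, then $|z_n|\le\varepsilon a/2$ by (6). In a clean outcome, $\sum|z_n|\ge a-d'\ge|\Delta|$. If all $z_n\ge\Delta$, it follows that $\sum\varphi(z_n)\ge1$. If some $z_n<\Delta$, then $\varphi(z_n)=(a+z_n)/d\ge1-\varepsilon/2$. So the conditional mean of $\sum\varphi(z_n)$ is again at least $1-\varepsilon$.

At most one value of $r$ has $KB^2<m\le KB^{12}$, and it causes a deficit of at most $1/J$. If such a value exists, then $a\ge2\rho$. The preceding argument, applied to the singleton up-intervals covering $t$, gives $\sum_j\varphi(-p_j(\lambda))\ge1/2$. Their added weights thus contribute at least $\varepsilon/4\ge1/J$, which covers the deficit. ■

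For $k\ge3$ and a sufficiently large absolute constant $c_1$, define

$$\varepsilon_k=c_1\,\frac{\ln(2\rho L\ln k)}{\ln k}.$$

**Theorem 5** If $\varepsilon_k\le1$, every exchange has an $(\alpha,\beta)$-splitting of depth at most $k$ with $\beta-\alpha^2\le\varepsilon_k/8$.

**Proof.** Apply an $(\alpha',\beta')$-splitting to each set of an $(\alpha,\beta)$-splitting, and multiply the weights. The result is an $(\alpha\alpha',\beta\beta')$-splitting. Closedness, (a) and (b) are immediate. For (c), use in addition

$$\sum_Y\mu(Y)\psi(-a(Y))\le\beta\,\psi(-a(X)),$$

which follows from (a) and convexity.

Put $M_j=k^{(10/9)^j}$. Start with a $j$ for which $M_j$ exceeds the depth, and apply Lemma 4 with $M_j,M_{j-1},\dots,M_1$. The corresponding values $B_j$ satisfy

$$\frac{\ln B_j}{\ln M_j}\le(j+2)(0.9)^j\,\frac{\varepsilon_k}{c_1}.$$

For large $c_1$ the lemma therefore applies at every stage, and its errors sum to $O(\varepsilon_k/c_1)$. ■

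## V Convergence analysis

**Theorem 6** In the model of Section II, let $\varepsilon_k\le1$. Every decommitment $u$ satisfies

$$s^*-s(u)\le\varepsilon_k\,(s^*+L\Gamma)+2IT\,\delta_k(u). \tag{12}$$

In particular, if startup costs are constant, every $k$-stable decommitment has $s(u)\ge(1-\varepsilon_k)s^*$.

**Proof.** Split $X^*$ by Theorem 5. Write $\delta=\delta_k(u)$ and $\theta=\beta-\alpha^2\le1/8$. Properties (a) and (c) give

$$\alpha G(X^*)+(\beta-\alpha)G(U)\le\sum_Y\mu(Y)G(Y).$$

By (b) and Lemma 2, each $v_Y$ of positive weight is a $k$-neighbor of $u$. The nonempty sets have total weight at most $\beta IT$. The sets containing exactly one end of a given link have total weight at most $2\theta$. Hence (3) bounds the right side by $\beta IT\delta+2(L+1)\theta\Gamma$.

On the left, (3) gives $G(X^*)=s^*-s(u)$. With Lemma 3 it also gives

$$G(U)\ge s(b)-s(u)-\Gamma\ge-s^*-IT\delta-2\Gamma.$$

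Since $\beta-\alpha\le\theta$ and $\beta\le1+\theta$, we obtain

$$\alpha\,(s^*-s(u))\le\theta s^*+(2L+4)\theta\Gamma+(1+2\theta)IT\delta.$$

Now use $\alpha\ge7/8$ and $\theta\le\varepsilon_k/8$. ■

It was suggested in [13] that decommitment can measure the quality of a schedule. For constant startup costs and $\varepsilon_k<1$, (12) makes this quantitative: one solution of $(P_k)$ yields an upper bound on $s^*$.

**Corollary 7** Suppose startup costs are constant, and let $0<\eta<1$. For some $k=(2\rho L/\eta)^{O(1/\eta)}$, the algorithm reaches savings of at least $(1-\eta)s^*$ within $\lceil2IT\ln(2/\eta)\rceil$ iterations. For fixed $\rho$, $L$ and $\eta$ and rational data, this takes polynomial time.

**Proof.** Choose $k$ with $\varepsilon_k\le\eta/2$. By (12), as long as $(1-\varepsilon_k)s^*-s(u)$ is positive, each iteration multiplies it by at most $1-1/(2IT)$. Its initial value is at most $s^*$. ■

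When startup costs depend on down time, a multiplicative guarantee still holds for total cost.

**Corollary 8** Suppose $\varepsilon_k\le1$ and $S_i(L)\le\kappa S_i(t_i^{\rm off})$ for all $i$, with $\kappa\ge1$. Every $k$-stable $u$ satisfies

$$F(u)-F(u^*)\le2\kappa L\varepsilon_k\,\big(F(u)+F(u^*)\big).$$

**Proof.** Let $\hat u$ vanish exactly on the common stops that have length at least $t_i^{\rm off}$ or contain $T$. It is feasible, and $u,u^*\le\hat u\le\tilde u$. With $\hat u$ as the given commitment, $u$ remains $k$-stable and $u^*$ remains optimal.

Put $H=F(u)+F(u^*)$. Each filled stop is shorter than $L$ and is followed by an on-hour of $u$ or $u^*$. Each startup of $\hat u$ coincides with a startup of $u$ or $u^*$ and costs no more. By (2), $F(\hat u)-F(u^*)\le LH$. Also $\Gamma(\hat u)+\Gamma(u)+\Gamma(u^*)\le2(\kappa-1)H$. Apply (12). ■

Suppose it is feasible to switch every unit on as early as possible and leave it on. With that schedule as $\tilde u$, every feasible commitment is a decommitment. These results then compare $u$ with the optimum of the complete unit commitment problem.

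## VI Worst-case instances

Unless stated otherwise, units below are initially off and have minimum times 1 and no startup cost.

### VI.1 The rate in k

**Theorem 9** For all integers $\rho\ge2$ and $k\ge1$, there is an instance with $L=2$ and constant startup costs that has a $k$-stable decommitment $u$ with

$$0<s(u)\le\Big(1-\frac1{\log_\rho k+5}\Big)s^*.$$

**Proof.** Put $\gamma=1/(\log_\rho k+3)$, take $n$ large, and let $\omega=3(n+1)\rho^n$. Let $\nu_j=\rho^j$ for $1\le j\le n$, and $\nu_0=\nu_{n+1}=0$. For $0\le j\le n$, the schedule $\tilde u$ has two groups of main units:

- $\rho^j$ *flexible* units with range $[1,\rho]$ and startup cost $\rho^{-j}$, on in hours $2j+1$ and $2j+2$;
- $\nu_j$ *rigid* units with output 1 and startup cost $(1+\gamma)\rho^{-j}$, on in hours $2j$ and $2j+1$.

Main units have fuel cost $\omega p^2$ and minimum up time 2.

There are also auxiliary units with range $[1,2]$, each on for one hour. Hour $2j+1$ has $\rho^j$ of them, with fuel cost $2\omega p$, and $D=R=2\rho^j+\nu_j$. Hour $2j+2$ has $\rho^j+\nu_{j+1}$ of them, at no cost, with $D=2(\rho^j+\nu_{j+1})$ and $R=D+\nu_{j+1}$. The last hour $2n+3$ has $D=R=0$.

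A decommitment keeps or removes each main unit entirely. Suppose it removes $x_j$ rigid units and keeps $y_j$ flexible units of index $j$. The capacity requirement forces $x_{j+1}\le\rho y_j$.

Each kept main unit runs in one odd and one even hour. The total fuel cost is therefore a constant plus

$$\omega\sum_{\text{odd hours}}(p-1)^2+\omega\sum_{\text{even hours}}(p^2-1),$$

summed over the outputs of the main units. If all $x_j\le y_j$ and all auxiliary units stay on, this excess is zero. If some $x_j>y_j$, it is at least $\omega\rho^{-n}$, which exceeds all startup costs together.

Let $u$ remove exactly the flexible units, so that $s(u)=n+1$. Removing exactly the rigid units shows that $s^*\ge(1+\gamma)n$.

An improving $k$-neighbor of $u$ must have $x_j\le\min(k,y_j)$ for all $j$. Put $\xi_j=x_j\rho^{-j}$, with $\xi_0=\xi_{n+1}=0$. Its gain is at most

$$(1+\gamma)\sum_j\xi_j-\sum_{j=0}^n\max(\xi_j,\xi_{j+1})\le\gamma\sum_j\xi_j-\max_j\xi_j.$$

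If all $x_j=0$, this is zero. Otherwise let $j_0$ be the first index with $x_{j_0}>0$. For $j\ge j_0$ we have $\xi_j\le\min(1,k\rho^{j_0-j})\max\xi$. So $\sum\xi_j\le(\log_\rho k+3)\max\xi$, and there is no gain. Thus $u$ is $k$-stable.

Finally, $(n+1)/((1+\gamma)n)$ tends to $1-1/(\log_\rho k+4)$ as $n$ grows. ■

For $L=2$ and $\ln k\le\rho\le k$, the loss in Theorem 9 matches $\varepsilon_k$ up to an absolute constant. For fixed $\rho,L\ge2$ they differ by a factor $O(\log\log k)$. In particular, $k$ must be exponential in $1/\eta$ for $k$-stability to guarantee relative loss $\eta$.

### VI.2 Limiting the total number of changed units

**Proposition 10** For all $k\ge1$ and $n>k$, there is an instance with $I=n+1$, $\rho=2$, $L=1$ and constant startup costs on which the steepest descent method of [13] saves at most $(k+1)s^*/n$. Its result cannot be improved by rescheduling any $k$ units within $\tilde u$.

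**Proof.** All units have range $[1,2]$, and $D_t=R_t=2$ for $t\le T=n+1$. Unit 0 is on initially and throughout. It costs 2 per hour and $2n-k-1$ per startup. For $1\le t\le n$, unit $t$ is on only in hour $t$ and costs 1. Removing these $n$ units saves $n$.

Steepest descent removes unit 0 in hours $1,\dots,n$, saves $k+1$, and stops. Any decommitment with unit 0 off in $x\ge1$ hours saves at most $2x-(2n-k-1)+(n-x)\le k+1$. One with unit 0 always on and at most $k$ other units removed saves at most $k$. ■

### VI.3 Startup costs that depend on down time

**Proposition 11** Let $\rho=2$ and $L=4$, and allow hot and cold startups to differ in cost. For every $\eta>0$, it is NP-hard to approximate the optimal savings within a factor $I^{1-\eta}$.

**Proof.** Take a graph with $n$ vertices and $m\ge2$ edges. Use periods $0,\dots,m+1$ of four hours each. All units have range $[1,2]$.

Each vertex gives a unit with minimum up time 2 and cost $1/2$ per hour. Its startup cost is 0 after at most three hours off, and $m-1$ otherwise. In period $e$ it runs in hours 2 and 3 if the vertex lies on edge $e$, and in hours 1 and 2 otherwise. Another $n$ costless units run in hours 1 and 2 of every period.

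In hours 1 and 2 put $D=R=2n$, except that $R=4n$ in periods 0 and $m+1$. In hour 3 of periods $1,\dots,m$ put $D=R=2$. Elsewhere $D=R=0$.

The first and last run of each vertex unit must stay, and its other runs can only be removed whole. Removing a maximal stretch of $x$ runs creates one cold startup and saves $x-(m-1)$. This equals 1 for $x=m$ and is otherwise nonpositive. Hour 3 of period $e$ prevents the removal of both ends of edge $e$.

Hence $s^*$ is the independence number, and a decommitment with savings $x$ yields an independent set of size at least $x$. Approximating the independence number within $n^{1-\eta}$ is NP-hard for every $\eta>0$ [15], and $I=2n$. ■

If (12) held without the term $L\Gamma$, the proof of Corollary 7 would apply to these instances and give P = NP.

## VII Conclusions

For units of comparable size with bounded minimum times and constant startup costs, optimal decommitment is approximately a local problem. Changing a bounded number of units per hour recovers any fixed fraction below one of the attainable savings, whatever the number of units and the horizon. The number needed is exponential in the inverse of the error, up to a logarithmic factor in the exponent. With a bounded ratio of cold to hot startup costs and bounded cooling times, local optima are also nearly optimal in total cost.

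The constants in the proof are very large. The results describe worst-case behavior and do not recommend a practical value of $k$, and we have made no numerical tests. The remaining factor $\log\log k$ is open, as are extensions to ramp and transmission constraints.
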